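# Tight Convergence Rate of Distributed Dual Coordinate Ascent with Imbalanced Data on a Tree Network

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine the convergence rate of the generalized distributed dual coordinate ascent of Cho, Lai and Xu on a tree network. Their theorem multiplies the condition numbers of the layers. We show that these numbers only add. The rate is governed by one explicit generalized eigenvalue, and we prove a lower bound in terms of the same eigenvalue for every data matrix, tree, choice of weights and iteration schedule. The bounds match up to an absolute constant for the squared loss on every tree, and for all smooth losses on a star. For smooth losses on a tree with $p$ layers, they match up to $O(p^2)$ under a condition on the schedule, which a small damping step removes. For condition number $\kappa$, the guaranteed number of rounds drops from order $\kappa^p$ to order $\kappa$. The analysis also improves the bound for CoCoA+ and gives near-optimal weights for imbalanced data.

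## 1. Introduction

Machine Learning (ML) models are often trained on data that are spread over many machines. Communication is usually much slower than computation, so each machine takes several local steps between messages. To choose the number of these steps, one needs to know how incomplete local work affects global convergence.

For regularized loss minimization, a standard local method is Stochastic Dual Coordinate Ascent (SDCA) [3]. Its distributed versions on a star network include DisDCA [4], CoCoA [5] and CoCoA+ [6, 7]. Cho, Lai and Xu extended CoCoA to tree networks [2]. They later introduced weights for imbalanced data [1] and called the resulting method GDCA-Tree.

The analyses in [1, 2, 5–7] summarize the work of a child node by the fraction of its local gap that it removes. Each layer then multiplies the bound by its own condition number. Already on a star network, Takáč, Richtárik and Srebro [8] observed that this leaves the guarantee for CoCoA+ weaker than that for the simpler mini-batch SDCA.

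In this paper, we replace that summary by an inequality that can be passed up the tree without multiplying condition numbers. For an explicit number $\Lambda$, defined in (5), the expected dual gap after $T$ rounds is at most $(1-1/(C\Lambda))^T$ times the initial gap. Here $C$ does not depend on the feature vectors or the condition number. Conversely, on the same feature vectors, no bound valid for all smooth losses can replace $C\Lambda$ by less than $\Lambda/4$.

**Notations:** A node $v$ also denotes the set of indices of the data in its subtree, and $|v|$ is the size of this set. The letter $c$ ranges over the children of the node under discussion. A subscript $v$ on a vector $h$, the data matrices or the identity $I$ sets all entries or columns outside $v$ to zero. For $M\succeq0$, we write $\langle h,z\rangle_M=h^TMz$ and $\|h\|_M^2=h^TMh$.

## 2. Problem Formulation

Data points $x_1,\dots,x_m\in\mathbb R^d$ with $\|x_i\|\le1$ are partitioned among the leaves of a tree. Let $X$ have columns $x_i$, let $\lambda>0$, and put $A=X/(\lambda m)$. The primal and dual problems are

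$$\min_w\ P(w)=\frac\lambda2\|w\|^2+\frac1m\sum_{i=1}^m\ell_i(w^Tx_i),\tag{1}$$

$$\max_\alpha\ D(\alpha)=-\frac\lambda2\|A\alpha\|^2-\frac1m\sum_{i=1}^m\ell_i^*(-\alpha_i).\tag{2}$$

Except in Corollary 4.8, the losses $\ell_i$ are convex and $1/\gamma$-smooth, so their conjugates $\ell_i^*$ are $\gamma$-strongly convex. We put

$$\mu=\lambda m\gamma,\qquad \kappa=\frac1{\lambda\gamma}=\frac m\mu .$$

A dual point is feasible if $D$ is finite there. All starting points are feasible.

## 3. Review of Convergence Bounds on Star and Tree Networks

Suppose that each child $c$ of a node $Q$ reduces its expected local gap by a factor $\Theta_c$, and that $Q$ averages the updates with weights $\beta_c$. The main theorem of [1] gives, after $T$ rounds at $Q$, the factor

$$\Theta_Q=\Big(1-\frac{\mu}{\mu+\rho}\min_c\beta_c(1-\Theta_c)\Big)^{T},\qquad
\rho=\max_{h\neq0}\frac{\sum_c\|X_ch\|^2-\|X_Qh\|^2}{\|h\|^2}.\tag{3}$$

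The printed statement has a misplaced parenthesis; (3) is the form that its proof yields and that [1] uses afterwards. Applied recursively, (3) loses a factor $1+\rho/\mu$ on each layer.

For CoCoA+ with $K$ equally loaded workers and $T_B$ local steps, the worst-case bound of [6] needs on the order of

$$(1+\kappa)\Big(1+\frac{m/K+\kappa}{T_B}\Big)\tag{4}$$

rounds to halve the gap. Additive worst-case bounds are known for mini-batch methods on a star [8, 9]. They do not cover nested loops of sequential SDCA steps.

Other work changes the algorithm. Examples are accelerated methods [10, 11] and hierarchical primal-dual methods [12, 13]. Acceleration can give a square-root dependence on the condition number [11]. Our subject is the rate of GDCA-Tree and CoCoA+ themselves.

We use several earlier ideas. The Jensen inequality for aggregation comes from [5], and scaled local problems from [4, 6]. Viewing an inner loop as an approximate proximal step, with averaged inner iterates, is the idea of gradient sliding [14]. Park [15] interprets parallel block methods as gradient methods in a suitable metric. For linear systems, the iteration matrices of nested methods are classical [16].

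## 4. Additive convergence rate of distributed dual coordinate ascent in a tree network

We consider two questions. (Q1) Which quantity governs the rate for given data, weights and iteration counts? (Q2) How should the weights and counts be chosen when the data are imbalanced?

Fix a non-leaf node $Q$, for instance the root, and freeze the dual variables outside $Q$. Let $p\ge1$ be the height of its subtree. The nodes strictly between $Q$ and the leaves are called *intermediate*. Each node $v$ below $Q$ has a weight $\beta_v$, an iteration count $T_v\ge1$ and a scale $s_v$. We set $s_Q=1$ and call $Q$ with $w=A\alpha$.

> **Algorithm 1: call of node $v$ with input $(\alpha_v,w)$**
>
> Set $a^{(0)}=\alpha_v$. For $t=0,\dots,T_v-1$, put $w^{(t)}=w+s_vA_v(a^{(t)}-a^{(0)})$ and perform one *round*:
>
> - If $v$ is not a leaf, call all children $c$ in parallel with input $(a_c^{(t)},w^{(t)})$. With their outputs $e_c$, set $a^{(t+1)}=a^{(t)}+\sum_c\beta_ce_c$.
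> - If $v$ is a leaf, draw $i\in v$ uniformly and add to coordinate $i$ the number $\xi$ that maximizes $-\ell_i^*(-a_i^{(t)}-\xi)-\xi x_i^Tw^{(t)}-s_v\|x_i\|^2\xi^2/(2\lambda m)$.
>
> Output $e=(1-\theta)a^{(T_v)}+\frac{\theta}{T_v}\sum_{t=1}^{T_v}a^{(t)}-a^{(0)}$.

Unless stated otherwise, $\theta=0$. GDCA-Tree is the case $s_v=1$, $\sum_c\beta_c=1$. CoCoA+ with adding is the star with $\beta_c=1$ and $s_c=K$. The *damped* algorithm uses $\theta=1/(2p)$ at intermediate nodes only. Damping needs no extra communication, since $v$ can form $A_ve$ from the messages of its children.

We regard the data points $i$ of a leaf $B$ as its children, with $\beta_i=1/|B|$, $T_i=1$ and $s_i=s_B$. All dual vectors below are indexed by $Q$. Define

$$H_v=s_vX_v^TX_v+\mu I_v,\qquad H=H_Q,\qquad J_v=\sum_c\frac{H_c}{\beta_c}-H_v .$$

**Assumption 4.1 (Safe aggregation).** All weights lie in $(0,1]$, all scales are at least 1, and $J_v\succeq0$ at every node.

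By the Cauchy–Schwarz inequality, $J_v\succeq0$ holds if $\sum_c\beta_c/s_c\le1/s_v$. This covers all leaves, GDCA-Tree with any positive weights, and CoCoA+ as above. Assumption 4.1 is in force throughout.

Let $\tau_v$ be the product of $\beta_uT_u$ along the path from $v$ to $Q$, including $v$ and excluding $Q$. Put $\pi_v=(T_v-1)/\tau_v$ for a node and $\pi_i=1/\tau_i$ for a data point. The quantity that answers (Q1) is

$$\Lambda=\max_{h\ne0}\frac{\|h\|_N^2}{\|h\|_H^2},\qquad N=\sum_v\pi_vH_v.\tag{5}$$

Sums weighted by $\pi_v$ always run over the nodes and data points strictly below $Q$. Each layer thus contributes one summand to $N$.

The proofs use a recursive form of $N$. Starting from $G_i=0$ and $r_i=1$ at the data points, set

$$W_v=J_v+\sum_c\frac{G_c}{\beta_c},\qquad G_v=\frac{W_v}{T_v},\qquad
\tilde r_v=\max_c\frac{r_c}{\beta_c},\qquad r_v=1-\frac1{T_v}+\frac{\tilde r_v}{T_v}.$$

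Then $H_v+G_v=(1-1/T_v)H_v+T_v^{-1}\sum_c(H_c+G_c)/\beta_c$. Unrolling the recursions gives

$$N=H+W_Q,\qquad 1\le\tilde r_Q=\max_i\sum_{v\ni i}\pi_v\le\Lambda.\tag{6}$$

For the last inequality, test (5) on coordinate vectors and use $s_v\ge1$.

A call of $v$ with input $(\alpha_v,w)$ decreases the local objective

$$f_v(a)=\lambda m\,w^TX_v(a-\alpha_v)+\frac{s_v}2\|X_v(a-\alpha_v)\|^2+\lambda m\sum_{i\in v}\ell_i^*(-a_i).$$

Up to a constant, $f_Q=-\lambda m^2D$. At a current state $(a,w)=(a^{(t)},w^{(t)})$, for $h$ supported on $v$,

$$f_v(a)-f_v(a+h)=\Gamma(h)-\tfrac12\|h\|_{H_v}^2,\qquad \Gamma(h)=\sum_i\Gamma_i(h_i),\tag{7}$$

where

$$\Gamma_i(\xi)=\lambda m\big[\ell_i^*(-a_i)-\ell_i^*(-a_i-\xi)-\xi x_i^Tw\big]+\mu\xi^2/2 .$$

Each $\Gamma_i$ is concave and vanishes at 0. It depends only on the state, so a node and the children it calls share it.

Consider a random update $e$ at $v$, either a round or a whole call, that never increases $f_v$. Write $\bar e=\mathbb Ee$, and let $\delta=f_v(a)-\mathbb Ef_v(a+e)$ be its expected gain. The next definition replaces the factor $\Theta_c$.

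**Definition 4.2 (Certified update).** The update is $(G;\sigma,R,\omega,\nu)$-*certified* if, for every feasible state, there is a vector $z$ supported on $v$ such that, for all $h$ supported on $v$,

$$f_v(a)-f_v(a+h)+\tfrac12\|h-z\|_{H_v}^2\le\sigma\sqrt\delta\,\|h\|_G+R\delta,\tag{C1}$$

$$\|z-\bar e\|_{H_v}^2\le\omega^2\delta,\tag{C2}$$

$$\|\bar e\|_G^2\le2\delta,\qquad \mathbb E\|e\|_G^2\le\nu^2\delta.\tag{C3}$$

Condition (C1) allows a child to leave a large local gap, but only in directions that are long in the norm of $G$. By (7), its left side equals

$$\Gamma(h)-\langle h,z\rangle_{H_v}+\tfrac12\|z\|_{H_v}^2.\tag{8}$$

A certificate remains valid when its four scalar parameters are increased. The next three propositions pass certificates up the tree.

**Proposition 4.3 (Repeated rounds).** Suppose that a round at $v$ is $(W_v;\sigma,R,\omega,\nu)$-certified. Let $T=T_v$ and $0\le\theta<1$. Then the call of $v$ is $(G_v;\sigma',R',\omega',\nu')$-certified with

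$$\sigma'=\frac{\sigma}{\sqrt{1-\theta}},\quad \nu'=\sqrt2+\frac\nu{\sqrt T},\quad R'=\frac{R/T+1+\sigma\nu'}{1-\theta},\quad \omega'^2=2\sqrt2\,\sigma'+2R'.$$

If $\theta>0$, one may instead take $\omega'=\sqrt{2/\theta}+\omega/\sqrt{T(1-\theta)}$.

*Proof.* Write $f=f_v$, $G=G_v=W_v/T$ and $a=a^{(0)}$. Let $e^{(t)}$ be the update of the round that starts at $a^{(t)}$. Let $\bar e^{(t)}$, $\delta^{(t)}$ and $z^{(t)}$ be its mean, gain and certificate vector, conditional on the past. Put

$$u_t=a^{(t)}-a,\qquad \hat u=\frac1T\sum_{t=1}^Tu_t,\qquad \Delta_t=f(a)-\mathbb Ef(a^{(t)})=\sum_{k<t}\mathbb E\delta^{(k)},\qquad \Delta=\Delta_T .$$

*Condition (C3).* Split $u_t$ into $\sum_{k<t}\bar e^{(k)}$ and a martingale. By Cauchy–Schwarz and orthogonality of martingale increments,

$$\mathbb E\Big\|\sum_{k<t}\bar e^{(k)}\Big\|_G^2\le\frac tT\,2\Delta_t,\qquad
\mathbb E\Big\|\sum_{k<t}(e^{(k)}-\bar e^{(k)})\Big\|_G^2\le\frac{\nu^2\Delta_t}T .$$

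Hence $\|\mathbb Eu_t\|_G^2\le2\Delta_t$ and $\mathbb E\|u_t\|_G^2\le\nu'^2\Delta_t$. The output is a fixed convex combination $e=\sum_tq_tu_t$. By convexity it does not increase $f$, and $\delta\ge\sum_tq_t\Delta_t$. This proves (C3).

*Condition (C1).* The function $f-\frac12\|\cdot\|_{H_v}^2$ is convex, and $f(a+\hat u)\le f(a)$. Since $e=(1-\theta)u_T+\theta\hat u$, we get

$$\delta\ge(1-\theta)\Delta+\tfrac12\theta(1-\theta)\|\mathbb E(u_T-\hat u)\|_{H_v}^2.\tag{9}$$

Apply (C1) at $a^{(t)}$ to the vector $h-u_t$:

$$f(a^{(t)})-f(a+h)+\tfrac12\|h-u_t-z^{(t)}\|_{H_v}^2\le\sigma\sqrt{T\delta^{(t)}}\,(\|h\|_G+\|u_t\|_G)+R\delta^{(t)}.$$

Take expectations, average over $0\le t<T$, and set $z=\frac1T\sum_{t<T}\mathbb E(u_t+z^{(t)})$. Jensen's inequality on the left and Cauchy–Schwarz on the right give

$$f(a)-\Delta-f(a+h)+\tfrac12\|h-z\|_{H_v}^2\le\sigma\sqrt\Delta\,\|h\|_G+\sigma\nu'\Delta+R\Delta/T .$$

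By (9), $\Delta\le\delta/(1-\theta)$, which proves (C1).

*Condition (C2).* Take $h=\bar e$ in the condition (C1) just proved. Since $f(a+\bar e)\le f(a)$ and $\|\bar e\|_G^2\le2\delta$, we obtain $\frac12\|\bar e-z\|_{H_v}^2\le(\sqrt2\sigma'+R')\delta$. This is the first value of $\omega'$.

For the second value, write

$$\bar e-z=(1-\theta)\,\mathbb E(u_T-\hat u)+\frac1T\sum_{t<T}\mathbb E(\bar e^{(t)}-z^{(t)}).$$

The first term has $H_v$-norm at most $\sqrt{2\delta/\theta}$ by (9). The second has norm at most $\omega\sqrt{\Delta/T}$ by (C2) for the rounds. ∎

At a leaf, $\omega$ can be bounded by an absolute constant, even when the worker visits only a small part of its data.

**Proposition 4.4 (LocalSDCA).** The call of a leaf $B$ with $n=|B|$ points and $T=T_B$ steps is $(G_B;\sqrt2,R,2,\nu)$-certified, where

$$R=n/T+3+2\sqrt{n/T}\le6r_B,\qquad \nu=\sqrt2+\sqrt{2n/T}.$$

*Proof.* Consider one step. Let $e_i$ be the update vector if $i$ is drawn, and let $\delta_i$ be its gain. Exact minimization along coordinate $i$ gives, for $h$ supported on $i$,

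$$\Gamma(h)-\langle h,e_i\rangle_{H_i}+\tfrac12\|e_i\|_{H_i}^2\le\delta_i.\tag{10}$$

In particular, $\|e_i\|_{H_i}^2\le2\delta_i$. Put $H_0=\sum_{i\in B}H_i$, so that $W_B=J_B=nH_0-H_B$. Since $\bar e=\frac1n\sum_ie_i$ and $\delta=\frac1n\sum_i\delta_i$,

$$\|\bar e\|_{H_B}^2+\|\bar e\|_{J_B}^2=n\|\bar e\|_{H_0}^2=\frac1n\sum_i\|e_i\|_{H_i}^2\le2\delta,\qquad \mathbb E\|e\|_{J_B}^2\le2n\delta.\tag{11}$$

Take $z=\bar e$. Summing (10) over $i$ shows that (8) is at most $n\delta+\langle h,\bar e\rangle_{J_B}$. One step is therefore $(W_B;\sqrt2,n,0,\sqrt{2n})$-certified. Proposition 4.3 now gives the stated $\sigma$, $R$ and $\nu$, and $R\le6r_B$ because $r_B\ge\max\{1,n/T\}$.

It remains to prove $\omega=2$. Fix $1\le t<T$ and condition on the first $t$ steps, writing $\mathbb E_t$ for the conditional expectation. Let $\Gamma$ belong to the state at time $t$, and put

$$b_t=\mathbb E_t(a^{(T)}-a^{(t)}),\qquad \Delta'=f_B(a^{(t)})-\mathbb E_tf_B(a^{(T)}).$$

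Each coordinate is drawn in the remaining steps with the same probability $q\in(0,T/n]$, and otherwise it does not move. Apply Jensen's inequality to each $\Gamma_i$, conditional on $i$ being drawn. With (7), this gives

$$q\,\Gamma(b_t/q)\ge\mathbb E_t\Gamma(a^{(T)}-a^{(t)})\ge\Delta'+\tfrac12\|b_t\|_{H_B}^2 .$$

Since $b_t=\sum_{t\le k<T}\mathbb E_t\bar e^{(k)}$, (11) gives $\|b_t\|_{H_0}^2\le2T\Delta'/n$. By (10) and (11),

$$q\,\Gamma(b_t/q)\le qn\delta^{(t)}+n\langle b_t,\bar e^{(t)}\rangle_{H_0}\le T\delta^{(t)}+2\sqrt{T\delta^{(t)}\Delta'}\le2T\delta^{(t)}+\Delta'.$$

Thus $\|b_t\|_{H_B}^2\le4T\delta^{(t)}$. For the whole call, the vector constructed in Proposition 4.3 is $z=\mathbb E\hat u$, so $\bar e-z=\frac1T\sum_{t=1}^{T-1}\mathbb Eb_t$. Hence $\|\bar e-z\|_{H_B}^2\le4\sum_t\mathbb E\delta^{(t)}\le4\delta$. ∎

**Proposition 4.5 (Aggregation).** Suppose that the call of each child $c$ of a non-leaf node $v$ is $(G_c;\sigma,R_c,\omega,\nu)$-certified, with $\nu\ge\sqrt2$. Then a round at $v$ is

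$$\Big(W_v;\ \sqrt{\sigma^2+\omega^2+2},\ \max_c R_c/\beta_c,\ \omega,\ \nu\Big)\text{-certified.}$$

*Proof.* For vectors $b_c$ supported on the children and $b=\sum_c\beta_cb_c$, the definition of $J_v$ gives

$$\|b\|_{H_v}^2+\|b\|_{J_v}^2=\sum_c\beta_c\|b_c\|_{H_c}^2,\qquad
\langle h,b\rangle_{H_v}+\langle h,b\rangle_{J_v}=\sum_c\langle h_c,b_c\rangle_{H_c}.\tag{12}$$

Concavity gives $\Gamma(\beta_ce_c)\ge\beta_c\Gamma(e_c)$. By (7) and (12), the update $e=\sum_c\beta_ce_c$ never increases $f_v$, and

$$\delta\ge S+U,\qquad S=\sum_c\beta_c\delta_c,\qquad U=\tfrac12\mathbb E\|e\|_{J_v}^2.\tag{13}$$

Condition (C3) follows from $\|e\|_{W_v}^2=\|e\|_{J_v}^2+\sum_c\beta_c\|e_c\|_{G_c}^2$ and the same identity for the means.

Let $z_c$ be the certificate vectors of the children, and take $z=\sum_c\beta_cz_c$. By (12),

$$\|z-\bar e\|_{H_v}^2+\|z-\bar e\|_{J_v}^2\le\omega^2S .$$

This proves (C2). It also gives $\|z\|_{J_v}\le\sqrt{2U}+\omega\sqrt S\le\sqrt{(2+\omega^2)\delta}$.

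Finally, (12) and $\beta_c\le1$ give $\|z\|_{H_v}^2\le\sum_c\|z_c\|_{H_c}^2$. So (8) is at most the sum of the corresponding expressions for the children, plus $\langle h,z\rangle_{J_v}$. By (C1) for the children and Cauchy–Schwarz, this is at most

$$\sigma\sqrt S\Big(\sum_c\frac{\|h\|_{G_c}^2}{\beta_c}\Big)^{1/2}+\sqrt{(2+\omega^2)\delta}\,\|h\|_{J_v}+S\max_c\frac{R_c}{\beta_c}.$$

One more application of Cauchy–Schwarz to the first two terms proves (C1). ∎

Let $\chi$ be the largest $r_v$ over the intermediate nodes, with $\chi=1$ if there are none. It depends only on the data sizes, weights and iteration counts. For example, induction gives $\chi\le2$ if $T_B\ge|B|$ at every leaf and $\beta_cT_v\ge2$ for every child $c$ of an intermediate node $v$. We can now state the main theorem.

**Theorem 4.6.** Let the losses be convex and $1/\gamma$-smooth. Let

$$\epsilon_T=\max_{\alpha_Q}D(\alpha_Q,\alpha_{\overline Q})-D(\alpha_Q^{(T)},\alpha_{\overline Q})$$

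be the gap after $T$ rounds at $Q$, where $\alpha_{\overline Q}$ denotes the frozen variables. Then

$$\mathbb E\,\epsilon_T\le\Big(1-\frac1{C\Lambda}\Big)^T\epsilon_0\tag{14}$$

holds for all weights and iteration counts, with the following constants:

- **(a)** $C=28$ on a star network ($p=1$).
- **(b)** $C=1296\,(p+1)^2\chi^3$ on any tree, without damping.
- **(c)** $C=1296\,p^2$ on any tree, with damping.

*Proof.* We show below that a round at $Q$ has a certificate with

$$2\sigma^2+2R/\tilde r_Q\le C.\tag{15}$$

This suffices. Let $a^\star$ minimize $f_Q$, and put $h=a^\star-a$ and $g=f_Q(a)-f_Q(a^\star)$. Strong convexity gives $\|h\|_H^2\le2g$, so $\|h\|_{W_Q}^2\le2\Lambda g$ by (6). By (C1),

$$g\le\sigma\sqrt{2\Lambda g\delta}+R\delta\le g/2+(\sigma^2\Lambda+R)\delta .$$

Since $\tilde r_Q\le\Lambda$, we get $\delta\ge g/(C\Lambda)$. Iterating proves (14).

To prove (15), we apply the propositions from the leaves upward. If $T_v=1$ at an intermediate node, its call equals its round, and we keep the certificate of the round. We use Proposition 4.3 there only if $T_v\ge2$.

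Every call satisfies $\nu\le5+\sqrt{2r_v}$. This holds at leaves and is preserved when $T_v=1$. For $T_v\ge2$, it follows from

$$\sqrt2+\frac{5+\sqrt{2\tilde r_v}}{\sqrt{T_v}}\le5+\sqrt{2r_v}.$$

As $\sigma,r_v\ge1$, each use of Proposition 4.3 therefore has

$$1+\sigma\nu'\le8\sigma\sqrt{r_v}.\tag{16}$$

(a) Propositions 4.4 and 4.5 give $\sigma^2=8$ and $R\le6\tilde r_Q$.

(b) Put $\sigma_j=18(j+1)\chi^{3/2}$. We claim that the call of a node $v\ne Q$ of height at most $j$ is certified with

$$\sigma=\sigma_j,\qquad R=16\sigma_j\sqrt\chi\,r_v,\qquad \omega^2=35\sigma_j\chi^{3/2}.$$

Proposition 4.4 gives this for $j=0$. At height $j+1$, Proposition 4.5 certifies a round with

$$\sigma^2\le\sigma_j^2+35\sigma_j\chi^{3/2}+2\le\sigma_{j+1}^2,\qquad R\le16\sigma_{j+1}\sqrt\chi\,\tilde r_v .$$

This proves the claim if $T_v=1$. If $T_v\ge2$, then Proposition 4.3, (16) and $r_v\le\chi$ give

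$$R'\le16\sigma_{j+1}\sqrt\chi\Big(\frac{\tilde r_v}{T_v}+\frac12\Big)\le16\sigma_{j+1}\sqrt\chi\,r_v,\qquad
\omega'^2\le\big(2\sqrt2+32\chi^{3/2}\big)\sigma_{j+1},$$

and the claim follows. A round at $Q$ thus has $\sigma\le\sigma_p$ and $R\le\sigma_p^2\tilde r_Q$. So (15) holds with $C=4\sigma_p^2$.

(c) By (a), we may assume $p\ge2$. Then $(1-\theta)^{-p}\le2$, and $T(1-\theta)\ge3/2$ for $T\ge2$. The second value of $\omega'$ in Proposition 4.3 is at most $2\sqrt p+\frac56\omega$. Hence $\omega\le12\sqrt p$ throughout.

Each layer adds at most $146p$ to $\sigma^2$ and then multiplies it by at most $(1-\theta)^{-1}$. Thus $\sigma^2\le2(2+146p^2)\le(18p)^2$ throughout.

By (16), each layer adds at most $144p$ to the largest ratio $R/r_v$, followed by the same multiplication. Therefore $R/\tilde r_Q\le2(6+144p^2)\le(18p)^2$ at $Q$. This gives (15). ∎

The next theorem shows that $\Lambda$ is the correct quantity for each individual data matrix.

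**Theorem 4.7.** Fix any data points, tree, parameters and starting point, and let $\ell_i(\xi)=(\xi-y_i)^2/(2\gamma)$.

- **(a)** Without damping, (14) holds with $C=2$ for all labels $y$.
- **(b)** With or without damping, there are labels such that $\epsilon_0>0$ and, for all $T\ge1$,
$$\mathbb E\,\epsilon_T\ge\big(\max\{0,\,1-2/\Lambda\}\big)^{2T}\epsilon_0 .$$

*Proof.* Here $\Gamma(h)=-g^Th$, where $g=\nabla f_v(a)$. Inverses below are taken on the block of the node in question. We show by induction that the mean updates of a round and a call at $v$ are $-Y_vg$ and $-Z_vg$, with symmetric matrices satisfying $0\prec Y_v,Z_v\preceq H_v^{-1}$.

Start from $Z_i=H_i^{-1}$. At every node, $Y_v=\sum_c\beta_cZ_c$, so $Y_v^{-1}\succeq\sum_cH_c/\beta_c\succeq H_v$. The mean gradient after $t$ rounds is $(I-H_vY_v)^tg$. Without damping, it follows that

$$H_v^{1/2}Z_vH_v^{1/2}=\phi_{T_v}\big(H_v^{1/2}Y_vH_v^{1/2}\big),\qquad \phi_t(x)=1-(1-x)^t .$$

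Damping replaces $\phi_{T_v}$ by a convex combination of $\phi_1,\dots,\phi_{T_v}$. In both cases the function is positive and at most $\phi_{T_v}\le1$ on $(0,1]$, which completes the induction.

For $0<x\le1$,

$$\frac1{\phi_T(x)}-\frac1{Tx}=\frac1T\sum_{t=1}^{T-1}\frac{\phi_t(x)}{\phi_T(x)}\in\Big[\frac{T-1}{2T},\,\frac{T-1}T\Big],$$

because $t/T\le\phi_t/\phi_T\le1$. Consequently,

$$\frac{T_v-1}{2T_v}H_v\preceq Z_v^{-1}-\frac1{T_v}\sum_c\frac{Z_c^{-1}}{\beta_c}\preceq\frac{T_v-1}{T_v}H_v .$$

Unrolling over the tree gives

$$\tfrac12N\preceq Y_Q^{-1}\preceq N.\tag{17}$$

The lower bounds in the last two displays also hold with damping.

(b) By (17), $Y_QH$ has an eigenvalue $x\le\min\{1,2/\Lambda\}$. The labels add an arbitrary linear term to $f_Q$, so we can choose them to make $a^{(0)}-a^\star$ a corresponding eigenvector. Then $\mathbb Ea^{(T)}-a^\star=(1-x)^T(a^{(0)}-a^\star)$. Jensen's inequality proves the claim.

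(a) Let $\bar\delta=f_v(a)-f_v(a+\bar e)$ be the gain of the mean update. We show that $\delta\ge\bar\delta/2$ for every round and call.

For one SDCA step, $\delta=\frac12g^TY_Bg\ge\bar\delta/2$. For a round at a non-leaf node, linearity of $\Gamma$ and (12) give $\bar\delta=\sum_c\beta_c\bar\delta_c+\frac12\|\bar e\|_{J_v}^2$, so (13) preserves the inequality.

For a call, note that the gain of the mean round, $g^T(Y_v-\frac12Y_vH_vY_v)g$, is convex in $a$. The mean round is also affine in $a$. Hence $\mathbb E\delta^{(t)}\ge\frac12[f_v(\mathbb Ea^{(t)})-f_v(\mathbb Ea^{(t+1)})]$, and these terms telescope.

By (17), the eigenvalues of $Y_QH$ lie in $[1/\Lambda,1]$. A round at $Q$ therefore has $\bar\delta\ge(f_Q(a)-f_Q(a^\star))/\Lambda$, which proves (a). ∎

Suppose that some bound $\mathbb E\epsilon_T\le(1-1/\Lambda')^T\epsilon_0$, with $\Lambda'\ge1$, holds for all $1/\gamma$-smooth losses on the given data points. Theorem 4.7(b) with $T=1$ forces $\Lambda'\ge\Lambda/4$. So no such bound, including (3), improves on (14) by more than a factor $4C$ in the number of rounds. Section 5 shows that (3) can be worse by an unbounded factor.

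Our constants are not optimized, and (3) may be numerically smaller on well-conditioned problems. We do not know whether the factors $p^2$ and $\chi^3$ are necessary for non-quadratic losses.

The certificates also apply to the hinge loss, which is used in the experiments of [1] but is not covered by (3).

**Corollary 4.8.** Let the losses be convex and $L_0$-Lipschitz, and set $\mu=0$ in the definitions above. Put $\Omega=\frac{4L_0^2}{\lambda m^2}\sum_v\pi_vs_v|v|^2$. For $0<\varepsilon<\epsilon_0$ and $C$ as in Theorem 4.6, we have $\mathbb E\epsilon_T\le\varepsilon$ whenever

$$T>C\big(\Omega/\varepsilon+\tilde r_Q\ln(\epsilon_0/\varepsilon)\big).$$

*Proof.* Feasible coordinates lie in $[-L_0,L_0]$, so all maximizers exist; ties are broken by a fixed rule. Propositions 4.3–4.5 and the proof of (15) do not use $\mu>0$. Also, $\|a^\star-a\|_{W_Q}^2\le\|a^\star-a\|_N^2\le\lambda m^2\Omega$.

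Put $\eta_t=\mathbb E\epsilon_t$. Then (C1) and Jensen's inequality give

$$\eta_t\le\sigma\sqrt{\Omega(\eta_t-\eta_{t+1})}+R(\eta_t-\eta_{t+1}).$$

For $\eta_t>0$, the arithmetic–geometric mean inequality yields

$$1\le(\eta_t-\eta_{t+1})\Big(\frac{\sigma^2\Omega}{\eta_t^2}+\frac{2R}{\eta_t}\Big)\le\int_{\eta_{t+1}}^{\eta_t}\Big(\frac{\sigma^2\Omega}{x^2}+\frac{2R}x\Big)dx .$$

If $\eta_T>\varepsilon$, summing gives $T\le\sigma^2\Omega/\varepsilon+2R\ln(\epsilon_0/\varepsilon)$. Now apply (15). ∎

### 4.1. Effect of imbalanced data on the rate

We return to smooth losses and to GDCA-Tree, and let $Q$ be the root. Define

$$\bar m_v=\min\{|v|,\,m-|v|\},\qquad k_v=1+\bar m_v/\mu,\qquad \bar\Lambda=\max_i\sum_{v\ni i}\pi_vk_v .$$

**Proposition 4.9.** For all data points, $\Lambda\le2\bar\Lambda$. If all $x_i$ equal the same unit vector, then $\Lambda\ge\bar\Lambda/(3(p+1))$.

*Proof.* If $|v|\le m/2$, then $\|h\|_{H_v}^2\le k_v\mu\|h_v\|^2$. These $v$ contribute at most $\bar\Lambda\mu\|h\|^2\le\bar\Lambda\|h\|_H^2$ to $\|h\|_N^2$.

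If $|v|>m/2$, then $\|X_vh\|\le\|Xh\|+\sqrt{\bar m_v}\,\|h-h_v\|$. Cauchy–Schwarz gives $\|h\|_{H_v}^2\le k_v\|h\|_H^2$. These $v$ lie on one path, so they also contribute at most $\bar\Lambda\|h\|_H^2$.

For the lower bound, $\Lambda\ge\pi_v$ by (6). If $\bar m_v>0$, let $h$ equal $1/|v|$ on $v$ and $-1/(m-|v|)$ elsewhere. Then $\|h\|_{H_v}^2\ge1$ and $\|h\|_H^2\le2\mu/\bar m_v$, so $\Lambda\ge\pi_v\bar m_v/(2\mu)$. Hence $\pi_vk_v\le3\Lambda$, and each sum in $\bar\Lambda$ has at most $p+1$ terms. ∎

The coupling between a subtree and the rest of the network is thus measured by the smaller of their two data sets. A node that holds almost all the data is only weakly coupled to the rest.

### 4.2. Determining the weights $\beta_v$

For given iteration counts, define loads and weights in one pass from the leaves:

$$L_i=k_i,\qquad L_v=\Big(1-\frac1{T_v}\Big)k_v+\frac1{T_v}\sum_cL_c,\qquad \beta_c=\frac{L_c}{\sum_{c'}L_{c'}}.\tag{18}$$

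Here $c'$ ranges over $c$ and its siblings.

**Proposition 4.10.** The weights (18) minimize $\bar\Lambda$, and the minimum is $\sum_cL_c$ over the children of the root. They therefore minimize the worst case of $\Lambda$ over the data up to a factor $6(p+1)$.

*Proof.* We have $\bar\Lambda=\max_cV_c/\beta_c$ at the root, where $V_i=k_i$ and $V_v=(1-1/T_v)k_v+T_v^{-1}\max_cV_c/\beta_c$. Since the weights sum to one, $\max_cV_c/\beta_c\ge\sum_cV_c$, with equality when $\beta_c\propto V_c$. Uniform sampling at a leaf already satisfies this. By induction, $V_v\ge L_v$, with equality for (18). The last claim follows from Proposition 4.9. ∎

The rule $\beta_c\propto|c|$ proposed in [1] can be far from optimal. Take two workers with $m-1$ points and one point, with $\mu\ge1$ and $T_B\ge|B|$. That rule gives $\Lambda\ge\tilde r_Q\ge m$. With (18), both loads are at most 4, so $\Lambda\le16$. By Theorems 4.6(a) and 4.7(b), the actual worst-case numbers of rounds differ by a factor of order at least $m$.

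### 4.3. Number of iterations on each layer

Suppose that all leaves are on layer $p$, and that layer $j$ has $n_j$ nodes with a common count $T_j$. Put $n_{p+1}=m$, $S_0=1$ and $S_j=T_1\cdots T_j$.

The numbers $k_v$ on layer $j$ sum to at most $n_j+\kappa$. In the minimum of Proposition 4.10, this sum has coefficient $1/S_{j-1}-1/S_j$, and the data points have coefficient $1/S_p$. These coefficients add up to one. With the weights (18), we obtain for any imbalance

$$\Lambda\le2\Big(\kappa+\sum_{j=0}^p\frac{n_{j+1}}{S_j}\Big).\tag{19}$$

The condition number appears only once, whatever the depth.

Let a round on layer $j$ take time $t_j$ in addition to the calls of the children. Put $b_0=\kappa+n_1$ and $b_j=n_{j+1}$ for $j\ge1$. When $C$ does not depend on the schedule, our bound on the running time is proportional to $(\sum_jb_j/S_j)(\sum_jt_jS_j)$. By Cauchy–Schwarz, its minimum over positive real counts is $(\sum_j\sqrt{b_jt_j})^2$, attained at

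$$T_j=\sqrt{\frac{b_j\,t_{j-1}}{b_{j-1}\,t_j}}.$$

Updates can also be added instead of averaged. Take $\beta_v=1$ and $s_v=m/|v|$, which extends the size-based scaling of [9] to trees and satisfies Assumption 4.1. Then $H_v\preceq(m+\mu)I_v$ at the nodes, and their coefficients $\pi_v$ sum to at most one along each path. For $i\in B$, we have $H_i\preceq(m/|B|+\mu)I_i$ and $\pi_i=|B|/\tau_B$. Since $H\succeq\mu I$,

$$\Lambda\le1+\kappa+\max_B\frac{|B|+\kappa}{\tau_B},\tag{20}$$

where $\tau_B$ is now the number of SDCA steps of $B$ per round of the root.

On a balanced star, this algorithm is CoCoA+. Theorem 4.6(a) then replaces the product (4) by the sum $28\,(1+\kappa+(m/K+\kappa)/T_B)$. This removes the term quadratic in $\kappa$ that was noted in [8], and it matches the worst-case order known for mini-batch SDCA.

## 5. Numerical Example

We evaluate the bounds on one instance. The numbers come from the formulas above and are not simulation results.

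Consider undamped GDCA-Tree on a complete binary tree with $p\ge2$ layers and $n\ge2$ points per leaf. All $x_i$ equal the same unit vector. The weights are $1/2$, the intermediate counts are 4, and each leaf takes $n$ steps. Then $\chi\le2$, and (19) gives $\Lambda\le2\kappa+8$. Testing (5) with a vector equal to $+1$ on one half of the tree and $-1$ on the other gives $\Lambda\ge3\kappa/4$.

In (3), a node on layer $j$ has $\rho/\mu=\kappa/2^{j+1}$. The factors produced by (3) therefore satisfy $1-\Theta_j\le2^{j+2}(1-\Theta_{j+1})/\kappa$ for $1\le j<p$. Write each guarantee at the root as $(1-1/\Lambda')^T$. Then (3) gives at best

$$\Lambda'=\kappa^p\big/2^{(p-1)(p+4)/2}.$$

For our bound, we evaluate Propositions 4.3–4.5 directly, starting from $(\sigma^2,R,\omega^2,\nu^2)=(2,6,4,8)$ at the leaves. For $p=2,3,4$, the pair $(\sigma^2,R)$ at the root is at most $(42,24)$, $(113,51)$ and $(233,88)$. The proof of Theorem 4.6 gives $\Lambda'=2\sigma^2\Lambda+2R$. The table lists $\Lambda'$ for $\kappa=10^6$.

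| Layers $p$ | Bound (3) of [1] | This paper, any smooth loss | This paper, squared loss |
|---|---|---|---|
| 2 | $\ge1.2\times10^{11}$ | $\le1.7\times10^{8}$ | $\le4.1\times10^{6}$ |
| 3 | $\ge7.8\times10^{15}$ | $\le4.6\times10^{8}$ | $\le4.1\times10^{6}$ |
| 4 | $\ge2.4\times10^{20}$ | $\le9.4\times10^{8}$ | $\le4.1\times10^{6}$ |

By Theorem 4.7(b), no valid guarantee on this instance has $\Lambda'<3\kappa/16$. For fixed depth, the linear dependence on $\kappa$ is therefore exact.
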